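# Momentum Accelerates Structure-aware Embedding Evolution to the Optimal $(1-\beta)^{-3/4}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-aware Embedding Evolution (SEvo) trains recommendation embeddings by passing every update through a graph filter with smoothing parameter $\beta\in[0,1)$. For a nonconvex loss with $C$-Lipschitz gradient, Xu et al. bound the smallest squared gradient norm among $T$ iterates by $\mathcal O(C/((1-\beta)T))$. We improve this rate to $\mathcal O(C/((1-\beta)^{3/4}T))$ with the same filter and the same assumptions. The only change is that the filter receives a Nesterov momentum direction, whose look-ahead length is either random or found by a short deterministic search. We also prove that the exponent $3/4$ is optimal: in high dimension and for large $T$, no optimizer that filters linear combinations of past gradients can do better by more than a universal constant. The upper bound extends to mini-batch gradients.

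## 1 Introduction

Related items in a recommender system should have similar embeddings. Xu, Wang, Wang and Zhang [13] proposed to build this preference into the optimizer. Their method, SEvo, takes the variation $U_t$ produced by an optimizer and smooths it over an item graph before updating the embedding:
$$E_{t+1}=E_t-\hat\psi(U_t).\tag{1}$$
The filter $\hat\psi$ has a parameter $\beta$, and their default is the strong smoothing $\beta=0.99$.

Strong smoothing slows training, because gradient components that oscillate over the graph can be shrunk by a factor of order $1-\beta$. The main convergence result of Xu et al. [13, Theorem 2] quantifies this cost. The unscaled filter gives the rate $\mathcal O(C/((1-\beta)^2T))$, and rescaling improves it to $\mathcal O(C/((1-\beta)T))$. The remaining factor looks unavoidable. No constant learning rate removes it, and for unfiltered nonconvex problems with Lipschitz gradient, momentum cannot improve the order of gradient descent [1].

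We show that momentum does reduce the cost of the filter, and we determine by how much. Our contributions are as follows. **1)** SEvo with a scaled Nesterov momentum converges at the rate $\mathcal O(C/((1-\beta)^{3/4}T))$, using one gradient and one filter application per update. **2)** The guarantee holds in expectation with random scaling, and deterministically with logarithmically many loss evaluations per update. **3)** A matching lower bound holds for all learning-rate and momentum rules, including adaptive and randomized ones. In terms of the condition number of the filter, the two bounds match on every graph. **4)** The exponent $3/4$ in the upper bound persists under gradient noise.

## 2 Accelerated Embedding Evolution

Section 2.1 fixes the setting and Section 2.2 presents the update. Sections 2.3–2.5 state the guarantees. All proofs are in Appendix A.

### 2.1 Preliminaries

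**Notations and terminology.** Let $A$ be the symmetric, nonnegative adjacency matrix of a graph on $n$ nodes with positive degrees, and let $\tilde A$ be its symmetric normalization. The trainable parameters are $z=(E,\theta)$, where $E\in\mathbb R^{n\times d}$ is the embedding and $\theta$ collects the rest. Norms of parameters and gradients are Euclidean (Frobenius), and norms of operators are spectral.

As in [13], the loss $\mathcal L$ is twice continuously differentiable and satisfies
$$\|\nabla^2\mathcal L\|\le C,\qquad \mathcal L(z_0)-\inf\mathcal L\le\Delta .$$
We denote this class by $\mathcal F(C,\Delta)$ and write $g_t=\nabla\mathcal L(z_t)$.

**The filter.** The $L$-layer transformation of [13] is
$$\hat\psi(U)=\frac{1-\beta}{1-\beta^{L+1}}\sum_{l=0}^L\beta^l\tilde A^lU .$$
Let $P$ be the symmetric operator that acts as $\hat\psi$ on $E$ and as the identity on $\theta$. Put $\|v\|_P^2=\langle v,Pv\rangle$ and $\kappa=1/\lambda_{\min}(\hat\psi)$.

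**Lemma 1.** *The filter is positive definite, its largest eigenvalue is $1$, and $\kappa\le\frac{1+\beta}{1-\beta}$. Equality holds if $L$ is odd and the graph has a bipartite component.*

**The previous rate.** For $L\ge1$ and the iteration $z_{t+1}=z_t-Pg_t/C$, the explicit form of [13, Theorem 2] is
$$\min_{t<T}\|g_t\|^2\le 2\cdot\frac{1+\beta}{1-\beta}\cdot\frac{1-\beta^{L+1}}{1-\beta^L}\cdot\frac{C\Delta}{T}.\tag{2}$$

### 2.2 Methodology

Neither a sharper analysis nor a different constant learning rate can improve the order of (2).

**Proposition 1.** *Let $U_t=\eta\nabla_E\mathcal L(z_t)$ in (1). For every $\eta>0$ and $T\ge1$, some $\mathcal L\in\mathcal F(C,\Delta)$ satisfies $\min_{t<T}\|g_t\|^2\ge\frac18C\Delta\min\{1,\kappa/T\}$.*

We therefore change the variation. Starting from $m_{-1}=0$, with a momentum factor $\mu\in[0,1)$ and scalars $s_t\ge0$, set
$$m_t=\mu m_{t-1}+g_t,\qquad z_{t+1}=z_t-\eta P\,(g_t+s_t\,\mu\, m_t).\tag{3}$$
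The choice $s_t\equiv1$ is the usual Nesterov momentum followed by SEvo. We either draw $s_t$ from the exponential distribution with mean one, a device taken from [3, 5, 14], or select it by bisection.

The embedding update in (3) has the form (1) with the original $\hat\psi$. Hence the structure-aware and direction-aware properties proved in [13] still relate each update to its variation. Since $Pm_t=\mu Pm_{t-1}+Pg_t$, one filter application per step suffices for either choice of $s_t$.

### 2.3 Convergence Analysis

**Theorem 1.** *Let $\mathcal L\in\mathcal F(C,\Delta)$, and run (3) with $\eta=1/C$ and $\mu=1-\kappa^{-1/4}$.*

*(a) If the $s_t$ are independent exponential variables with mean one, then*
$$\sum_{t=0}^\infty\mathbb E\|g_t\|^2\le\frac52\,\kappa^{3/4}C\Delta .$$

*(b) There is a deterministic rule that selects each $s_t$ with $\mathcal O(\log(2\kappa))$ loss evaluations and no further gradients, and gives*
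$$\sum_{t=0}^\infty\|g_t\|^2\le12\,\kappa^{3/4}C\Delta .$$

*Both statements remain true if $\kappa$ is replaced throughout by any upper bound on it.*

In particular, the choice $\mu=1-\big(\frac{1-\beta}{1+\beta}\big)^{1/4}$ requires no knowledge of the graph or of $T$. By (a) it yields, for all $L$ and $T$,
$$\mathbb E\min_{t<T}\|g_t\|^2\le\frac52\Big(\frac{1+\beta}{1-\beta}\Big)^{3/4}\frac{C\Delta}{T}.$$

The exponent comes from a balance of two effects. An energy argument bounds $\sum_t\|m_t\|_P^2$ by $\mathcal O(C\Delta/(1-\mu))$. This one quantity controls both the size of the momentum and the speed at which the gradient changes. Summation by parts then bounds $\sum_t\|g_t\|^2$ by a multiple of
$$\Big((1-\mu)\kappa+\frac{\sqrt\kappa}{1-\mu}\Big)C\Delta ,$$
and the two terms agree when $1-\mu=\kappa^{-1/4}$.

### 2.4 Optimality of the Rate

A lower bound must restrict the variation in some way. Otherwise one could take $U_t=\hat\psi^{-1}(\nabla_E\mathcal L)/C$, which cancels the filter and injects no structure. We use the standard linear-span restriction [11].

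**Definition 1** (Span-based optimizer). An optimizer is span-based if it follows (1) with $U_t\in\operatorname{span}\{\nabla_E\mathcal L(z_0),\dots,\nabla_E\mathcal L(z_t)\}$. The coefficients may be random and may depend on $\mathcal L$ in any way. The update of $\theta$ is arbitrary.

This class contains the iteration behind (2) and both versions of (3). It also contains heavy-ball and nonlinear conjugate gradient methods with any schedule, restart rule or line search.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix any graph, $\beta$ and $L$, and let $T\ge\lceil\kappa^{1/4}\rceil^9$ and $d\ge8T$. Then there is a loss $\mathcal L\in\mathcal F(C,\Delta)$ on which every run of every span-based optimizer satisfies*
$$\min_{t<T}\|g_t\|^2\ge c\,\kappa^{3/4}\,\frac{C\Delta}{T}.$$

For large $T$, the optimal dimension-free rate of span-based SEvo is therefore $\Theta(\kappa^{3/4}C\Delta/T)$ on every graph. By Lemma 1, for odd $L$ its worst case over graphs is
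$$\Theta\Big(\frac{C\Delta}{(1-\beta)^{3/4}\,T}\Big).$$
This includes the default $L=3$ of [13].

**Remark 1.** The condition on $d$ only supplies enough eigenvectors. The same proof works with $d=1$ on a graph consisting of $8T$ disjoint edges.

### 2.5 Integrating Mini-batch Gradients

Suppose that both occurrences of $g_t$ in (3) are replaced by an estimate $\hat g_t$. Assume that, given the past, $\hat g_t$ has mean $g_t$ and $\mathbb E\|\hat g_t-g_t\|^2\le\sigma^2$. Each $s_t$ is a fresh exponential variable with mean one.

**Theorem 3.** *Let $\mathcal L\in\mathcal F(C,\Delta)$ and $h=\min\{1,\sqrt{C\Delta/(2T\sigma^2)}\}$. With $\eta=h^2/C$ and $\mu=1-h\kappa^{-1/4}$,*
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le9\,\kappa^{3/4}\Big(\frac{C\Delta}{T}+3\sigma\sqrt{\frac{C\Delta}{T}}\Big).$$

## 3 Overall Comparison

Table 1 evaluates the guarantees at $L=3$ and $\kappa=(1+\beta)/(1-\beta)$. At the default $\beta=0.99$, the randomized bound is about four times smaller than (2). The deterministic rule has a larger constant and overtakes (2) only at stronger smoothing. Both gains are unbounded as $\beta\to1$.

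*Table 1: Coefficient of $C\Delta/T$ in each bound, rounded. These are values of formulas, not measurements.*

| | Order | $\beta=0.9$ | $\beta=0.99$ | $\beta=0.999$ |
|---|---|---|---|---|
| Xu et al. [13] | $(1-\beta)^{-1}$ | 48 | 528 | 5328 |
| Theorem 1(a) | $(1-\beta)^{-3/4}$ | 23 | 132 | 747 |
| Theorem 1(b) | $(1-\beta)^{-3/4}$ | 109 | 636 | 3587 |

## 4 Related Work

**Smoothed updates.** SEvo [13] is the closest work, and we know of no later improvement of (2). Laplacian smoothing gradient descent [12] had earlier applied the resolvent of a one-dimensional Laplacian to gradients. Theorems 1 and 3 use only $\kappa^{-1}I\preceq P\preceq I$, so they apply to that filter as well.

**Nonconvex momentum.** Energies that add a kinetic term to the loss are standard; see [7]. Exponential step lengths come from continuized acceleration [3] and from Zhang and Cutkosky [14], whose integration identity we use. Our Lemma 2 is a discrete, preconditioned relative of the energy inequality of Hermant et al. [5, Lemma 4]. Their accelerated rate requires a Lipschitz Hessian. Their result for Lipschitz gradients [5, Proposition 3], like that of [4], gives $\mathcal O(\kappa C\Delta/T)$ after the change of variables $z\mapsto P^{-1/2}z$.

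Under the same change of variables, online-to-nonconvex conversion [2] gives a bound of the form of the noise term in Theorem 3. It uses a second-moment bound on the gradients in place of $\sigma$. Bisection as a substitute for convexity or for randomness appears in [6, 8].

**Lower bounds.** Our hard loss builds on Nesterov's path quadratic [11] and the gated chain of Carmon et al. [1]. Delaying each link of a chain by a path block is the mechanism of Zhou's lower bounds under higher-order smoothness [15]. Kornowski [9] also uses a two-level chain, for nonsmooth problems. The filter calls for two further ingredients. One is a subspace that traps all filtered updates. The other is a slow gating that keeps the loss from dropping too far outside that subspace.

## 5 Conclusion and Future Work

Momentum lowers the worst-case cost of structure-aware updates from $(1-\beta)^{-1}$ to $(1-\beta)^{-3/4}$, and span-based optimizers cannot lower it further. Several questions remain. Coordinatewise adaptive methods such as AdamW are outside both bounds. We have not proved a matching lower bound for short horizons, for small dimension, or for the noise term in Theorem 3. The effect of (3) on recommendation accuracy has not been tested.

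## A Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The spectrum of $\tilde A$ lies in $[-1,1]$ and contains $1$. It contains $-1$ if some component is bipartite [10]. An eigenvalue $\lambda$ of $\tilde A$ gives the filter eigenvalue
$$p(\lambda)=\frac{\sum_{l=0}^L(\beta\lambda)^l}{\sum_{l=0}^L\beta^l}=\frac{1-\beta}{1-\beta\lambda}\cdot\frac{1-(\beta\lambda)^{L+1}}{1-\beta^{L+1}}.$$
The first expression shows that $p(\lambda)\le p(1)=1$. In the second, the two factors are at least $\frac{1-\beta}{1+\beta}$ and $1$. Both bounds are attained at $\lambda=-1$ when $L$ is odd. ∎

*Proof of Proposition 1.* Let $q$ be a unit eigenvector of $\hat\psi$ with eigenvalue $p$. Take $\mathcal L=\frac\alpha2\langle q,E-E_*\rangle^2$, with $0<\alpha\le C$ and $E_*$ chosen so that $\mathcal L(z_0)=\Delta$. Then $\|g_t\|^2=2\alpha\Delta(1-\eta p\alpha)^{2t}$.

If $\eta\ge2/C$, choose $p=1$ and $\alpha=C$, so that $\|g_t\|^2\ge2C\Delta$. Otherwise choose $p=1/\kappa$ and $\alpha=\frac C8\min\{1,\kappa/T\}$. Then $\eta p\alpha\le1/(4T)$, and Bernoulli's inequality gives $\|g_t\|^2\ge\alpha\Delta$ for $t<T$. ∎

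### A.2 Proof of Theorem 1

We use only $\kappa^{-1}I\preceq P\preceq I$, which justifies the last sentence of the theorem. This condition gives $\|Pv\|\le\|v\|_P$ and $\|v\|\le\sqrt\kappa\|v\|_P$. Write $\gamma=1-\mu$ and define
$$x_t=z_t-\eta Pg_t,\qquad V_t=\mathcal L(x_t)-\inf\mathcal L+\frac\eta2\|m_t\|_P^2,$$
$$\phi_t(s)=\mathcal L(x_t-s\eta\mu Pm_t),\qquad \rho_t(s)=\phi_t(s)-\phi_t(0)-\phi_t'(s).$$

**Lemma 2.** *If $\eta\le1/C$, then $V_0\le\Delta$ and*
$$V_{t+1}\le V_t-\frac\eta2(1-\mu^2)\|m_t\|_P^2+\rho_t(s_t).$$

*Proof.* Taylor's theorem gives $\mathcal L(x_t)\le\mathcal L(z_t)-\frac\eta2\|g_t\|_P^2$. Since $m_0=g_0$, this implies $V_0\le\Delta$. It also implies
$$
\begin{aligned}
V_{t+1}+\inf\mathcal L&\le\mathcal L(z_{t+1})+\frac\eta2\big(\|\mu m_t+g_{t+1}\|_P^2-\|g_{t+1}\|_P^2\big)\\
&=\mathcal L(z_{t+1})+\eta\mu\langle g_{t+1},Pm_t\rangle+\frac{\eta\mu^2}2\|m_t\|_P^2 .
\end{aligned}
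$$
The first two terms in the last line equal $\phi_t(s_t)-\phi_t'(s_t)=\mathcal L(x_t)+\rho_t(s_t)$. ∎

The next lemma turns a bound on the momentum into a bound on the gradients. With sums over $t\ge0$, put
$$\Gamma=\sum\mathbb E\|g_t\|^2,\qquad B=\sum\mathbb E\|m_t\|_P^2,\qquad X=\sum\mathbb E\|Pm_t\|^2,$$
$$Y=\sum\mathbb E\|m_t\|^2,\qquad Z=\sum\mathbb E\big[s_t\|Pm_t\|\|m_t\|\big].$$
Note that $X\le B$ and $Y\le\kappa B$.

**Lemma 3.** *If $\eta=1/C$ and $B<\infty$, then $\Gamma\le\gamma^2Y+2\mu\sqrt{XY}+\mu Z$.*

*Proof.* We have $Y<\infty$ and $g_t=m_t-\mu m_{t-1}$, so the inner-product series below converge absolutely. Expand $\|m_t-g_t\|^2=\mu^2\|m_{t-1}\|^2$ and $\|m_t\|^2=\|\mu m_{t-1}+g_t\|^2$, and sum over $t$:
$$2\sum\mathbb E\langle g_t,m_t\rangle=(1-\mu^2)Y+\Gamma,\qquad 2\mu\sum\mathbb E\langle g_{t+1},m_t\rangle=(1-\mu^2)Y-\Gamma .$$
Subtracting the second identity from $\mu$ times the first gives
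$$\Gamma=\gamma^2Y+\frac{2\mu}{1+\mu}\sum\mathbb E\langle g_t-g_{t+1},m_t\rangle .\tag{4}$$
By Lipschitz continuity of the gradient,
$$\|g_t-g_{t+1}\|\le C\eta\big(\|Pm_t\|+\mu\|Pm_{t-1}\|+\mu s_t\|Pm_t\|\big).\tag{5}$$
By Cauchy–Schwarz, the sum in (4) is at most $(1+\mu)\sqrt{XY}+\mu Z$. The claim follows because $2\mu\le1+\mu$. ∎

**Lemma 4.** *Take $\eta,\mu$ as in Theorem 1, and let $\tau=\eta(1-\mu^2)\|m_t\|_P^2/8$. Using $\mathcal O(\log(2\kappa))$ values of $\phi_t$, one can deterministically find $s\ge0$ with*
$$R(s):=\rho_t(s)+\tau s\le3\tau .$$

*Proof.* If $m_t=0$, take $s=0$. Otherwise write $\phi=\phi_t$ and $\nu=\eta\|m_t\|_P^2$. Then $|\phi''|\le\nu$ and $8\le\nu/\tau\le8\kappa^{1/4}$. Compute $\ell=\phi(1)-\phi(0)$, which satisfies $|\ell-\phi'(0)|\le\nu/2$.

If $\ell\ge\nu/2$, then $R(0)=-\phi'(0)\le0$. If $\ell\le-\nu/2$, then
$$R(2)=\ell+[\phi(2)-\phi(1)-\phi'(2)]+2\tau\le2\tau .$$

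In the remaining case $|\phi'(s)|\le\nu(1+s)$ for $s\ge0$. Define
$$\omega(s)=e^{-s}\big(\phi(s)-\phi(0)+\tau(s-1)\big),\qquad\text{so that}\qquad\omega'(s)=e^{-s}(2\tau-R(s)).$$
Let $\bar s=2\log(4\nu/\tau)\ge1$. Since $s+s^2/2\le4e^{s/2}$,
$$\omega(\bar s)\ge-4\nu e^{-\bar s/2}=-\tau=\omega(0).$$
Bisect $[0,\bar s]$, always keeping a half on which $\omega$ is at least as large at the right endpoint as at the left. By the mean value theorem, each retained interval contains a point with $R\le2\tau$.

On $[0,\bar s]$ we have $|R'|=|\phi'-\phi''+\tau|\le\nu(\bar s+3)$. Once the interval has length at most $\tau/(\nu(\bar s+3))$, either endpoint satisfies $R\le3\tau$. This takes $\mathcal O(\log(\nu/\tau))$ bisections. ∎

*Proof of Theorem 1.* Here $\gamma=\kappa^{-1/4}$, so $\gamma^2Y\le\sqrt\kappa B$.

**(a)** The gradient grows at most linearly and $s_t$ has all moments, so the expectations at each step are finite. Integration by parts gives $\int_0^\infty e^{-s}\rho_t(s)\,ds=0$. Thus $\rho_t(s_t)$ has conditional mean zero. Summing Lemma 2 and using $V_t\ge0$ gives
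$$B\le\frac{2C\Delta}{1-\mu^2}=\frac{2\kappa^{1/4}C\Delta}{1+\mu}.$$

Since $s_t$ is independent of $m_t$ and has mean one, $Z\le\sqrt{XY}$. The inequality $(I-P)(P-\kappa^{-1}I)\succeq0$ gives $X+Y/\kappa\le(1+\gamma^4)B$. Hence $\sqrt{XY}\le\frac12\sqrt\kappa(1+\gamma^4)B$, and Lemma 3 yields
$$\Gamma\le\frac{2+3\mu(1+\gamma^4)}{1+\mu}\,\kappa^{3/4}C\Delta .$$
The fraction is at most $5/2$ exactly when $6(1-\gamma)\gamma^3\le1$. This holds because $(1-\gamma)\gamma^3\le27/256$.

**(b)** Choose $s_t$ by Lemma 4. Then Lemma 2 reads $V_{t+1}\le V_t-\tau(1+s_t)$. With $B'=\sum s_t\|m_t\|_P^2$, summation gives $B+B'\le8\kappa^{1/4}C\Delta/(1+\mu)$. Also $\sqrt{XY}\le\sqrt\kappa B$ and $Z\le\sqrt\kappa B'$. By Lemma 3,
$$\Gamma\le(1+2\mu)\sqrt\kappa\,(B+B')\le12\,\kappa^{3/4}C\Delta .\qquad∎$$

### A.3 Proof of Theorem 2

Set
$$\delta=1/\kappa,\qquad k=\lceil\kappa^{1/4}\rceil,\qquad J=k^2,\qquad M=\lceil T/k^3\rceil,\qquad N=JM .$$
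Then $\sqrt\delta\le4/k^2$, $M\ge J^3$ and $T\le kN\le2T$. The letter $K$ denotes universal constants that may change from line to line.

The construction has three steps. We first build a chain with $N$ links whose gradient has norm $\mathcal O(\sqrt M)$. We then make each link take $k$ updates to cross. Finally, we place the result on a subspace that filtered updates cannot leave.

**Step 1: the chain.** Fix a nondecreasing $C^\infty$ function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le p\le q$, let
$$\varphi_{p,q}(x)=\int_0^xS(|\xi|-p+1)\,S(q+1-|\xi|)\,d\xi .$$
This function is smooth, with $|\varphi_{p,q}|\le q+1$, $0\le\varphi_{p,q}'\le1$ and $|\varphi_{p,q}''|\le K$. Its derivative is $1$ for $p\le|x|\le q$ and $0$ for $|x|\le p-1$. Put
$$\varphi=\varphi_{3,60J},\qquad\Psi(x)=S(|x|-1),\qquad\Upsilon=2\|S'\|_\infty\,\varphi_{1,2}.$$
Then $\Upsilon'\ge2|\Psi'|$ everywhere.

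For $a,b\in\mathbb R^N$, write $b_0=2$, $e_j=a_j-b_j$ and $D_j=\partial_{a_j}+\partial_{b_j}$. Split the indices into groups $I_i=\{(i-1)M+1,\dots,iM\}$ for $1\le i\le J$, and define
$$G_i=\sum_{j\in I_i}\big[\varphi(a_j)-\varphi(b_j)+\Psi(b_{j-1})\arctan a_j+\Upsilon(b_j)\big].$$
Each summand has bounded first and second derivatives, and each variable occurs in at most two summands. Hence, for universal constants $K_1$ and $K$,
$$|G_i|\le\sum_{j\in I_i}|e_j|+K_1M,\qquad|D_jG_i|\le K_1,\tag{6}$$
$$|G_i|\le KJM,\qquad\|\nabla G_i\|\le K\sqrt M,\qquad\|\nabla^2G_i\|\le K.\tag{7}$$

We combine the groups with slowly varying weights:
$$\zeta_i=\Psi(b_{iM}/M),\qquad\chi_i=(1-\zeta_i)\prod_{l<i}\zeta_l,$$
$$G=\sum_{i=1}^J\chi_iG_i+K_0\sum_{i=1}^J\varphi_{1,2M}(b_{iM}),$$
where $K_0=1+K_1+2\|S'\|_\infty(58+K_1)$. Write $DG=(D_jG)_{j=1}^N$.

**Lemma 5.** *The function $G$ is smooth, $G(0,0)=0$, and the following hold.*

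1. *$\|\nabla G\|\le K\sqrt M$, $\ \|\nabla^2G\|\le K$, $\ |G|\le\sum_j|e_j|+KN$, and $0\le\partial_{a_j}G\le2$.*
2. *If $b_j=0$, then $\partial_{b_j}G=0$. If $b_{j-1}=a_j=0$, then $\partial_{a_j}G=0$.*
3. *Suppose that $b_N=0$, that $|e_j|\le58J$ for all $j$, and that $\sum_{j\in I_i}|e_j|\le58M$ for all $i$. Then $\|DG\|\ge1/10$.*

*Proof.* Smoothness and $G(0,0)=0$ are immediate. As functions of $\zeta\in[0,1]^J$, the weights $\chi_i$ are nonnegative, have sum at most $1$, and are affine in each variable. A derivative in $\zeta_l$ is therefore the difference of the values at $\zeta_l=1$ and $\zeta_l=0$. This gives $\sum_i|\partial_{\zeta_l}\chi_i|\le2$ and $\sum_i|\partial_{\zeta_l}\partial_{\zeta_{l'}}\chi_i|\le4$. By the chain rule,
$$\sum_i|\partial_{b_{lM}}\chi_i|\le\frac{2\|S'\|_\infty}{M},\qquad\sum_i|\partial_{b_{lM}}\partial_{b_{l'M}}\chi_i|\le\frac K{M^2}.\tag{8}$$

*Part 1.* The weights depend on only $J$ variables. The product rule, (7) and (8) give
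$$\|\nabla G\|\le K\big(\sqrt M+J^{3/2}+\sqrt J\big),\qquad\|\nabla^2G\|\le K\big(1+J/\sqrt M+J^2/M\big).$$
The first two claims follow from $M\ge J^3$. The third follows from (6) and $|\varphi_{1,2M}|\le3M$. The fourth follows from
$$\partial_{a_j}G=\chi_i\Big(\varphi'(a_j)+\frac{\Psi(b_{j-1})}{1+a_j^2}\Big),\qquad j\in I_i.\tag{9}$$

*Part 2.* The variable $b_j$ enters only through functions whose derivatives vanish at $0$. The second claim follows from (9).

*Part 3.* Suppose first that $1\le|b_{lM}|\le2M$ for some $l$. By (6), $|G_i|\le(58+K_1)M$ for every $i$. Then (6) and (8) give
$$D_{lM}G\ge K_0-K_1-2\|S'\|_\infty(58+K_1)=1 .$$

Otherwise, let $i$ be the first index with $|b_{iM}|<1$. It exists because $b_N=0$, and $|b_{lM}|>2M$ for all $l<i$. In a neighborhood of the point, $\chi_i=1$ and all other weights vanish.

Let $j$ be the first index in $I_i$ with $|b_j|<2$. Then $|b_{j-1}|\ge2$, so $\Psi(b_{j-1})=1$. Moreover, $\varphi'(b_j)=0$ and $|a_j|\le58J+2\le60J$. Therefore
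$$D_jG\ge\varphi'(a_j)+\frac1{1+a_j^2}+\Upsilon'(b_j)-\frac\pi2|\Psi'(b_j)|\ge\varphi'(a_j)+\frac1{1+a_j^2}.$$
If $|a_j|\le3$, the last term is at least $1/10$. Otherwise $\varphi'(a_j)=1$. ∎

**Step 2: delaying each link.** Let $w=(w_1,\dots,w_N)$ with blocks $w_j\in\mathbb R^{3k}$. Define $a_j$ and $b_j$ as $k^{-1/2}$ times the sums of the first $k$ and the last $k$ entries of $w_j$, respectively. The linear map $w\mapsto(a,b)$ has orthonormal rows.

Let $Q$ be the combinatorial Laplacian of the path on $3k$ vertices. It has norm at most $4$, and its kernel consists of the constant vectors. Its least positive eigenvalue is $4\sin^2(\pi/(6k))\ge k^{-2}$.

We have $e_j=k^{-1/2}\sum_{l=1}^k(w_{j,l}-w_{j,l+2k})$. By Cauchy–Schwarz, each difference is at most $(2k\,w_j^\top Qw_j)^{1/2}$ in absolute value. Hence
$$e_j^2\le2k^2\,w_j^\top Qw_j\le2k^4\|Qw_j\|^2.\tag{10}$$
Define
$$H(w)=\frac12\sum_{j=1}^Nw_j^\top Qw_j+2\sqrt\delta\,G(a,b).$$

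For $t=(j-1)k+l$ with $1\le j\le N$ and $0\le l<k$, let $\mathcal W_t$ be the space of vectors supported on blocks $1,\dots,j-1$ and on the first $k+l$ entries of block $j$. These spaces increase with $t$, and $b_N=0$ on each of them.

**Lemma 6.**

1. *$\|\nabla^2H\|\le K$ and $H\ge-KM$.*
2. *If $w\in\mathcal W_t$ and $t+1<kN$, then $\nabla H(w)\in\mathcal W_{t+1}$.*
3. *If $b_N=0$, then $\|\nabla H\|\ge1/5$ or $\|DG\|\ge1/10$.*

*Proof.* The Hessian bound follows from Lemma 5(1). That lemma, together with (10) and $2\sqrt\delta\le8/k^2$, also gives
$$H\ge\frac1{k^2}\sum_j\Big(\frac{e_j^2}4-8|e_j|\Big)-\frac{8KN}{k^2}\ge-(64+8K)M .$$

For part 2, write $t=(j-1)k+l$. Then $b_i=0$ for $i\ge j$ and $a_i=0$ for $i>j$. By Lemma 5(2), the gradient of the $G$ term lies in $\mathcal W_t$. Since $Q$ is tridiagonal, the quadratic term extends the support by at most one entry of block $j$.

For part 3, suppose that both inequalities fail. Then $|\partial_{b_j}G|\le|D_jG|+2\le3$, and so $\|Qw_j\|\le\|\nabla_{w_j}H\|+40/k^2$. By (10),
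$$|e_j|\le\sqrt2\,J\,\|\nabla_{w_j}H\|+57 .$$
Thus $|e_j|\le58J$. By Cauchy–Schwarz, $\sum_{j\in I_i}|e_j|\le J\sqrt M+57M\le58M$. Lemma 5(3) now gives $\|DG\|\ge1/10$, a contradiction. ∎

**Step 3: trapping the filtered updates.** Let $W$ be the $3kN\times N$ matrix whose $j$-th column equals $1/(2\sqrt k)$ on block $j$ and vanishes elsewhere. Then $\|W\|^2=3/4$, so $\Sigma=(I-WW^\top)^{1/2}$ satisfies $\frac12I\preceq\Sigma\preceq I$. Because $Q$ annihilates constants,
$$W^\top\nabla H=\sqrt\delta\,DG.\tag{11}$$

For $(u,y)\in\mathbb R^{3kN}\times\mathbb R^N$, put $w=\Sigma^{-1}u$ and $r=y-\sqrt\delta\,W^\top w$. Define
$$f(u,y)=H(w)+G(a+r,b+r)-G(a,b)+\frac12\|r\|^2 .$$
The subspace $\{r=0\}$ is the range of the linear map $\iota(w)=(\Sigma w,\sqrt\delta\,W^\top w)$. Let $P_0(u,y)=(u,\delta y)$.

**Lemma 7.** *The function $f$ is smooth, $\|\nabla^2f\|\le K$, and $f(0)-\inf f\le KM$. Moreover,*
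$$\nabla f(\iota(w))=(\Sigma\nabla H(w),\,DG(a,b)),\qquad P_0\nabla f(\iota(w))=\iota(\nabla H(w)).\tag{12}$$

*Proof.* The vectors $w,r,a,b$ are linear functions of $(u,y)$ with universally bounded operator norms. This gives smoothness and the Hessian bound. Next, $f(0)=0$, and Lemmas 5(1) and 6(1) give
$$f\ge-KM-K\sqrt M\|r\|+\tfrac12\|r\|^2\ge-(K+K^2/2)M .$$

Viewed as a function of $(w,r)$, $f$ has partial gradients $\nabla H$ and $DG$ at $r=0$. The chain rule and (11) give $\nabla_yf=DG$ and
$$\nabla_uf=\Sigma^{-1}(\nabla H-\sqrt\delta\,W\,DG)=\Sigma^{-1}(I-WW^\top)\nabla H=\Sigma\nabla H .$$
Finally, (11) gives $\delta\,DG=\sqrt\delta\,W^\top\nabla H$, which proves the second identity in (12). ∎

*Proof of Theorem 2.* Consider a span-based optimizer for $f$ with filter $P_0$, started at $0$. We claim that its $t$-th iterate lies in $\iota(\mathcal W_t)$ for every $t<kN$. This is clear for $t=0$. If it holds up to time $t$, then (12) and Lemma 6(2) place all filtered gradients seen so far in $\iota(\mathcal W_{t+1})$. The next iterate therefore lies there too.

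In particular, $r=0$ and $b_N=0$ at each of the first $T$ iterates. By (12), Lemma 6(3) and $\Sigma\succeq\frac12I$, all these iterates satisfy $\|\nabla f\|\ge1/10$.

It remains to realize $P_0$ inside $\hat\psi$ and to rescale. On $\mathbb R^{n\times d}$, the eigenvalues $1$ and $\delta$ of $\hat\psi$ each have multiplicity at least $d\ge8T\ge3kN+N$. Choose an orthonormal family of $3kN$ eigenvectors for $1$ and $N$ further eigenvectors for $\delta$. Let $(u,y)$ be the coordinates of $E-E_0$ along this family. On its span, $\hat\psi$ acts as $P_0$.

With $K$ as in Lemma 7, set
$$\mathcal L(E,\theta)=\frac{\Delta}{KM}\,f(\alpha u,\alpha y),\qquad\alpha^2=\frac{CM}{\Delta}.$$
Then $\mathcal L\in\mathcal F(C,\Delta)$, and the rescaling preserves the span condition. Since $M\le2T/k^3$, every $t<T$ satisfies
$$\|g_t\|^2\ge\frac{C\Delta}{100K^2M}\ge\frac{\kappa^{3/4}C\Delta}{200K^2T}.\qquad∎$$

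### A.4 Proof of Theorem 3

Define $V_t$ as in Appendix A.2, now with $x_t=z_t-\eta P\hat g_t$. Conditionally on the past, the noise adds at most $\eta\sigma^2/2$ to the Taylor bound on $\mathcal L(x_t)$. It adds at most the same amount to $\frac\eta2\|m_t\|_P^2$. The proof of Lemma 2, together with $\mathbb E\rho_t(s_t)=0$, therefore gives
$$\mathbb EV_0\le\Delta+\eta\sigma^2,\qquad\mathbb EV_{t+1}\le\mathbb EV_t-\frac\eta2(1-\mu^2)\mathbb E\|m_t\|_P^2+\eta\sigma^2 .$$
Let $\Lambda=\Delta+2T\eta\sigma^2$ and $\gamma=1-\mu=h\kappa^{-1/4}$. Restrict the sums defining $\Gamma$ and $B$ to $t<T$. Then
$$\mathbb EV_{T-1}\le\Lambda,\qquad B\le\frac{2\kappa^{1/4}C\Lambda}{h^3(1+\mu)}.$$

Put $\bar g_t=g_t$ for $t<T$, and $\bar g_T=\nabla\mathcal L(x_{T-1})$. Unbiasedness gives $\mathbb E\|g_t\|^2=\mathbb E\langle g_t,m_t-\mu m_{t-1}\rangle$. Summing by parts,
$$\Gamma=\gamma\sum_{t<T}\mathbb E\langle g_t,m_t\rangle+\mu\sum_{t<T}\mathbb E\langle g_t-\bar g_{t+1},m_t\rangle+\mu\,\mathbb E\langle\bar g_T,m_{T-1}\rangle .$$

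The first term is at most $\frac12\Gamma+\frac12\gamma^2\kappa B=\frac12\Gamma+\frac12h^2\sqrt\kappa B$.

Inequality (5) still bounds $\|g_t-\bar g_{t+1}\|$, because $\hat g_t=m_t-\mu m_{t-1}$. Hence the second term is at most $\mu(1+2\mu)h^2\sqrt\kappa B$.

For the third term, $\|\bar g_T\|^2\le2C(\mathcal L(x_{T-1})-\inf\mathcal L)$ and $\|m_{T-1}\|\le\sqrt\kappa\|m_{T-1}\|_P$. The AM–GM inequality then bounds it by $\sqrt{\kappa C/\eta}\;\mathbb EV_{T-1}\le\sqrt\kappa\,C\Lambda/h$.

Combining the three bounds and using $1+2\mu+4\mu^2\le\frac72(1+\mu)$, we obtain
$$\Gamma\le(1+2\mu+4\mu^2)h^2\sqrt\kappa B+\frac{2\sqrt\kappa\,C\Lambda}h\le9\kappa^{3/4}\Big(\frac{C\Delta}h+2Th\sigma^2\Big).$$
By the choice of $h$, the last bracket is at most $C\Delta+2\sigma\sqrt{2TC\Delta}$. Dividing by $T$ completes the proof. ∎
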